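# Heterogeneous Coded Distributed Computing: The Second-Order Optimal Load for Every Function Assignment with a Wide Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a heterogeneous MapReduce system, node $k$ maps a fraction $m_k$ of the input files and reduces a fraction $w_k$ of the output functions. We study the minimum communication load $L^*(\mathbf m,\mathbf w)$ over all uncoded file allocations and all shuffle codes. Let $L_0=\max_k w_k(1-m_k)/m_k$. Assume that the $m_k$ are bounded away from one, and that the nodes within relative distance $1/n$ of this maximum have total computation load at least $n$. We prove that $L_0/L^*=1+\lambda^*+o(1/n)$ as $n\to\infty$, uniformly over all such systems, where $\lambda^*=O(1/n)$ is the root of an explicit continued-fraction equation. The load is attained by a sequential file allocation with negative feedback, followed by XOR multicasts. The matching lower bound allows nonlinear shuffle codes. For equally spaced computation loads, with even or computation-aware function assignment, we obtain the exact relative correction, which has order $K^{-1/2}$ for $K$ nodes.

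## I. Introduction

A MapReduce job [1] maps input files to intermediate values (IVs), shuffles the IVs among the nodes, and reduces them to outputs. Li, Maddah-Ali, Yu and Avestimehr [2] showed that repeated mapping makes the shuffle cheaper, because one coded message can serve many nodes. For $K$ identical nodes with equal shares of the outputs, each mapping a fraction $m$ of the files, they found the optimal load. It is $(1-m)/(Km)$ when $Km$ is an integer.

Much less is known for unequal nodes. Kiamari, Wang and Avestimehr [3] solved the three-node case with even function assignment. Woolsey, Chen and Ji [4] gave a design for unions of homogeneous systems, with a shuffle that is within a factor 4 of optimal for their allocation. Xu and Tao [5] formulated the problem for arbitrary computation loads $\mathbf m$ and function assignments $\mathbf w$. Their scheme covers every $(\mathbf m,\mathbf w)$, and they proved it optimal within a factor $16+70e$ when $\mathbf w$ is proportional to $\mathbf m$. Later work gives achievable loads through linear programming [6] or treats a prescribed file allocation [7], [8]. In the related caching problem with unequal caches, exact results cover three users and special ranges of cache sizes [9], [10], or assume regular placement and freely chosen cache sizes [11]. To our knowledge, no second-order characterization is available for general $(\mathbf m,\mathbf w)$.

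In this paper, we determine $L^*(\mathbf m,\mathbf w)$ to second order under two assumptions. The computation loads must stay away from one, and the nodes that are nearly the most heavily burdened must have a large total computation load. All nodes may be different, and individual nodes may be arbitrarily small. The answer is obtained by water-filling, which selects the senders, followed by a continued fraction, which measures how nearly critical nodes interfere with each other.

Our scheme keeps the compulsory batches of [5], but replaces the independent choice of optional files by a correlated one. As in [9], a multicast may use only part of the available side information. The lower bound starts from the chain argument of [2], [4] and the polymatroid description of index codes [13]. Its new step assigns a communication cost to every file through Fujishige's lexicographically optimal base [14], and tracks the spread of these costs as nodes are removed.

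**Notations:** $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$ and $j\wedge k=\min\{j,k\}$. The value of $x$ clipped to $[-\frac12,\frac12]$ is $\operatorname{cl}(x)$. A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-c})$ for every $c$.

## II. System Model

We use the model of [5]. There are $K$ nodes, $N$ files and $Q$ output functions. Each file has one IV for each function. The IVs are independent uniform strings of $T$ bits.

**Map phase:** Node $k$ computes all IVs of a set $\mathcal M_k$ of $m_kN$ files. Here $0<m_k<1$ and $r\triangleq\sum_km_k\ge1$. A scheme may leave some of these files unused.

**Shuffle phase:** Node $k$ broadcasts a message $X_k$, which is an arbitrary function of its IVs. The communication load is the total number of bits sent, divided by $QNT$.

**Reduce phase:** The functions are partitioned among the nodes, and node $k$ receives $w_kQ$ of them. It must recover all their IVs from its own IVs and $X=(X_1,\dots,X_K)$.

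For rational $\mathbf m$ and $\mathbf w$, let $L^*(\mathbf m,\mathbf w)$ be the infimum of the load over $N,Q,T$, file allocations and shuffle codes.

## III. Minimum Communication Load at Given Function Assignment $\mathbf w$

Put $g_k=1-m_k$ and $\mu_k=m_kg_k$, and define

$$L_0=\max_k\frac{w_kg_k}{m_k},\qquad s_k=1-\frac{w_kg_k}{m_kL_0}\in[0,1].\tag{1}$$

The system has a *bottleneck of width $n$* if $\sum_{k:\,s_k\le1/n}m_k\ge n$.

We write a candidate load as $L_0/(1+\lambda)$. For real $\lambda$, set

$$\epsilon_k^0=\frac{\lambda-s_k}{g_k},\qquad \epsilon_k=\max\{\epsilon_k^0,\tau\},\qquad \sigma_k=\mu_k(\epsilon_k-\epsilon_k^0),\tag{2}$$

where the water level $\tau$ is determined by $\sum_k\sigma_k=1$. Roughly, $\sigma_k$ is the share of the traffic sent by node $k$, and $\epsilon_k$ is its excess demand. Order the nodes so that $\epsilon_1\ge\dots\ge\epsilon_K$, and let

$$G=\cfrac{1}{\mu_1+\cfrac{1}{\epsilon_1-\epsilon_2+\cfrac{1}{\mu_2+\cfrac{1}{\ddots+\cfrac1{\mu_K}}}}},\qquad \Gamma(\lambda)=G-\epsilon_1.\tag{3}$$

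That is, $G=G_1$, where $G_K=1/\mu_K$ and $1/G_k=\mu_k+1/(\epsilon_k-\epsilon_{k+1}+G_{k+1})$. Write $t_k=\sum_{j\le k}\mu_j$, and let $\epsilon(t)=\epsilon_k$ on $[t_{k-1},t_k)$.

**Lemma 1.** *We have*

$$\Gamma(\lambda)=\min_Y\int_0^{t_K}\big(Y'^2+2\epsilon YY'\big)\,dt\tag{4}$$

*over Lipschitz $Y$ with $Y(0)=1$ and $Y(t_K)=0$. The minimizer is nonincreasing and convex, with initial slope $-G$. The function $\Gamma$ is continuous, and $\Gamma(\lambda+c)\le\Gamma(\lambda)-c$ for $c>0$. Hence it has a unique root $\lambda^*$. If $\max_km_k\le1-\delta$ and the bottleneck has width $n$, then $|\lambda^*|\le2/(\delta n)$.*

The proof is in Appendix A.

### A. An Example

Let half of the nodes have $m_k=\frac14$ and half have $m_k=\frac12$, with $w_k=1/K$. Then $L_0=3/K$. The weak nodes have $s_k=0$ and the strong nodes have $s_k=\frac23$, so only the strong nodes send. We get $\epsilon_1=4\lambda/3$ and $G=1/(3K/32+O(1))$. Theorem 1 below gives

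$$L^*=\frac{3}{K+8+o(1)}.$$

The value $3/(K+8)$ is the load of [12] for the weak nodes alone, served by an external server. That scheme stores every file at exactly $K/8$ weak nodes and addresses every message to $K/8+1$ of them. An IV for a strong node cannot be added to such a message, since some receiver could not cancel it. Our scheme lets the number of weak copies fluctuate slightly, and makes the strong nodes compensate for the fluctuation.

### B. General Scheme

*1) Map phase design.* As in [5], the files are first split into compulsory batches. Node $k$ maps all of batch $k$, which has $l_kN$ files, and is the only sender for that batch. It can also map a fraction $P_k=(m_k-l_k)/(1-l_k)$ of every other batch. We describe the allocation inside one batch, writing $m_k$ for the target fractions. Appendix C substitutes $P_k$ for them.

The allocation is the law $p$ of a random set $\mathcal S=\{k:\iota_k=1\}$. A fraction $p(S)$ of the batch is given to the nodes in $S$.

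The first $K_c$ nodes form the *core* and have feedback gains $\kappa_k\ge0$. The other nodes have $\kappa_k=0$. Starting from $Z_1=0$, the core bits are drawn in order, with conditional means $b_k$ given by

$$b_k=m_k-\mu_k\operatorname{cl}(Z_k),\qquad Z_{k+1}=(1+\mu_k\kappa_k)Z_k+\kappa_k(\iota_k-m_k).\tag{5}$$

For a constant $\gamma>0$, define

$$\bar\epsilon_k=\kappa_k-\sum_{j<k}\mu_j\kappa_j^2,\qquad R_k=\frac{m_k}{g_k}+m_k\Big(\bar\epsilon_k-\frac\gamma n\Big).\tag{6}$$

After the core has been drawn, put

$$h=\sum_{j\le K_c}v_j(\iota_j-m_j),\qquad q=1+\operatorname{cl}(h+\zeta),$$

where $\zeta$ is an independent centered Gaussian of variance $\nu$. Appendix B specifies $v$ and $\nu$. Each remaining node joins $\mathcal S$ independently with probability $R_k/(R_k+q)$.

*2) Shuffle phase design.* For each node set $U$, the sender forms one message of length proportional to

$$y(U)=\mathbb E[q\,\mathbf 1\{\mathcal S=U\}].$$

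The message is the XOR of one zero-padded piece for each $k\in U$. The piece for $k$ comes from files whose set $S$ satisfies $k\notin S$ and $U\setminus\{k\}\subseteq S$. Thus every receiver can cancel all pieces but its own. Any remaining demand is unicast.

**Lemma 2.** *Fix $\delta,A,\gamma>0$. Suppose that $m_k\le1-\delta$ and $0\le\kappa_k\le A/n$ for all $k$, that $\sum_{k\le K_c}m_k\le An$, and that $\bar\epsilon_j\ge\bar\epsilon_k-A/n^2$ for $j<k\le K_c$. If $n$ is large in terms of $\delta,A,\gamma$, there is an allocation of a batch with the following properties. Node $k$ maps at most a fraction $m_k$ of it. Whenever $w_k\le LR_k$ for all $k$, a sender holding the batch can deliver its IVs with load at most $L$, normalized by the batch size.*

The proof is in Appendix B.

### C. Minimum Communication Load

**Theorem 1.** *For all $\delta,\eta>0$ there is $n_0$ with the following property. For every $K$, $\mathbf m$ and $\mathbf w$ with $\max_km_k\le1-\delta$ and a bottleneck of width $n\ge n_0$,*

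$$\left|\frac{L_0}{L^*(\mathbf m,\mathbf w)}-1-\lambda^*\right|\le\frac\eta n,$$

*where $\lambda^*$ is the root of the function $\Gamma$ in (3).*

Appendix C proves achievability, and Appendix D proves the lower bound.

**Remark 1 (Homogeneous system).** For equal loads and even assignment, all $s_k$ vanish and $n=Km$. At $\lambda=0$ we have $\epsilon_k=1/t_K=G$, so $\lambda^*=0$. Theorem 1 gives $L^*=\frac{1-m}{Km}\big(1+o(\frac1{Km})\big)$, in agreement with [2].

## IV. Function Assignments

We now evaluate Theorem 1 for assignments studied in [3]–[5].

### A. Even and computation-aware function assignments

These are $w_k=1/K$ and $w_k=m_k/r$, denoted by $\mathbf w_{\rm Even}$ and $\mathbf w_{\rm Com}$. If $a=\min_km_k$, then, respectively,

$$s_k=\frac{m_k-a}{m_k(1-a)}\qquad\text{and}\qquad s_k=\frac{m_k-a}{1-a}.\tag{7}$$

**Corollary 1 (A weakest class).** *Fix $0<a<a'\le b<1$. Let nodes $1,\dots,K_1$ have load $a$, and let all other loads lie in $[a',b]$. For either assignment, as $K_1\to\infty$ and $K-K_1\to\infty$,*

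$$L^*(\mathbf m,\mathbf w)=\frac{K_1w_1(1-a)}{1+K_1a}\big(1+o(1/K_1)\big).$$

*Proof.* Take $n=K_1a$ and $\lambda=O(1/K_1)$. The other nodes have $s_k$ bounded away from zero, and their total load diverges. Hence their $\epsilon_k$ and the water level stay below a negative constant. Therefore $\epsilon_1=\lambda/(1-a)$ and $G=1/(K_1a(1-a)+O(1))$. This gives $\lambda^*=1/(K_1a)+O(K_1^{-2})$. ∎

Thus, to second order, the stronger nodes act as a server for the weakest class and receive their own IVs at no cost.

**Corollary 2 (Equally spaced loads).** *Fix rational $0<a<b<1$, and let $m_k=a+(b-a)\frac{k-1}{K-1}$. As $K\to\infty$,*

$$L^*(\mathbf m,\mathbf w_{\rm Even})=\frac{1-a}{aK}\left(1-\sqrt{\frac{b-a}{a^2(1-a)K}}+o(K^{-1/2})\right),$$

$$L^*(\mathbf m,\mathbf w_{\rm Com})=\frac{2(1-a)}{(a+b)K}\left(1-\sqrt{\frac{b-a}{a(1-a)K}}+o(K^{-1/2})\right).$$

*Proof.* By (7) we may take $n=\Theta(\sqrt K)$. For $\lambda=O(K^{-1/2})$ and large $K$, the $\epsilon_k^0$ decrease with $k$, and the water covers only the last $O(\sqrt K)$ nodes. Let $s'$ be the derivative of (7) at $m_k=a$. For $k\le K^{3/4}$,

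$$\mu_k\sim\mu\triangleq a(1-a),\qquad \epsilon_k-\epsilon_{k+1}\sim c\triangleq\frac{s'(b-a)}{(1-a)K}.$$

By (8) below, replacing these coefficients with $\mu$ and $c$ changes $G$ by a factor $1+o(1)$. The Möbius map $x\mapsto(\mu+1/(c+x))^{-1}$ has fixed points $\pm(1+o(1))\sqrt{c/\mu}$, and its multiplier at the positive one is $1-\Theta(K^{-1/2})$. So $K^{3/4}$ iterations from any positive value give $G\sim\sqrt{c/\mu}$. Hence $\lambda^*\sim(1-a)\sqrt{c/\mu}=\sqrt{s'(b-a)/(aK)}$. ∎

### B. Comparison with other works

The assignment of [4] is $w_k\propto m_k/g_k$. For it, all $s_k$ vanish, so $n=r$ and $\lambda^*=0$ as in Remark 1. Thus $L^*=L_0(1+o(1/r))$ for any loads bounded away from one. The scheme of [4], where it applies, has load $L_0\,r/(r-1)$.

For loads in $[\delta,1-\delta]$ and large $K$, the shuffle-aware assignment of [5] is $w_k\propto(m_k-1/K)/g_k$. Here $s_k=O(1/K)$ and $n=\Theta(K)$. The load in [5, Theorem 3] is $L_0(1+O(1/K))$. Theorem 1 therefore shows that it is within a factor $1+O(1/K)$ of the optimum for that assignment.

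### C. Discussion on the assumptions

Theorem 1 is asymptotic, and we have not estimated $n_0$. It says nothing about bottlenecks of bounded width or loads tending to one. Like the scheme of [5], ours uses exponentially many file classes, and we do not minimize the number of files.

## Appendix A: Proof of Lemma 1

Summation by parts shows that the integral in (4) is $\mathcal E(Y)-\epsilon_1$, where

$$\mathcal E(Y)=\int Y'^2+\sum_{k<K}(\epsilon_k-\epsilon_{k+1})Y(t_k)^2.\tag{8}$$

A minimizer is linear between the $t_k$. The minimum of $(x-x')^2/\mu+cx'^2$ over $x'$ is $x^2/(\mu+1/c)$, attained at $x'=x/(1+\mu c)$. Backward elimination therefore gives $\min\mathcal E=G$, with a nonnegative nonincreasing minimizer of initial slope $-G$. Its slope increases by $(\epsilon_k-\epsilon_{k+1})Y(t_k)$ at $t_k$, so it is convex.

Let $\max_km_k\le1-\delta$. Raising $\lambda$ by $c$ raises every $\epsilon_k^0$ by between $c$ and $c/\delta$. The same then holds for $\tau$ and for the sorted function $\epsilon(t)$. For nonincreasing $Y$, the function $-2YY'$ is a probability density. Hence $\Gamma$ falls by between $c$ and $c/\delta$.

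Finally, $t_K\ge\delta n$ and

$$\epsilon_1\le\max_k\epsilon_k^0+1/t_K.\tag{9}$$

At $\lambda=-1/(\delta n)$ this gives $\epsilon_1\le0<G$. At $\lambda=2/(\delta n)$, the width assumption gives $\epsilon\ge1/(\delta n)$ on $[0,\delta n)$. Taking $Y=(1-t/(\delta n))^+$ then gives $\Gamma\le0$. ∎

## Appendix B: Proof of Lemma 2

Constants depend only on $\delta,A,\gamma$. Sums run over the core, and $\theta=n^{-1/3}$.

Freedman's inequality [15] says that a martingale started at zero, with increments bounded by $c$ and predictable variation at most $s$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2s+2cx))$. This is negligible for $x=\theta$ and $c,s=O(1/n)$. The variables below have second moments polynomial in $n$, so negligible events make negligible contributions to their expectations.

### A. An integration-by-parts formula

Let $\xi_k=\iota_k-b_k$. Both $b_k/m_k$ and $(1-b_k)/g_k$ lie in $[\frac12,\frac32]$. Until clipping first acts, (5) gives $Z_k=\sum_{l<k}\kappa_l\xi_l$. Outside a negligible event, this identity therefore holds for all $k$, with $|Z_k|\le\theta$. In particular, $\mathbb E\iota_k=m_k(1+O(n^{-\infty}))$.

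Let $\partial_l$ denote the value at $\iota_l=1$ minus the value at $\iota_l=0$, with the other bits fixed. For $j>l$,

$$\partial_lZ_j=\kappa_l\Pi_{lj},\qquad \Pi_{lj}=\prod_{l<i<j}(1+\mu_i\kappa_i)=O(1).$$

So $\partial_lb_j=O(\mu_j/n)$ always, and $\partial_lb_j=-\mu_j\kappa_l\Pi_{lj}$ outside a negligible event.

Fix the bits before $l$, and compare the laws of the later bits for $\iota_l=0$ and $\iota_l=1$. Their log-likelihood ratio is a sum of terms of size $O(1/n)$. Under either law, the $j$th term has conditional mean and variance $O(\mu_j/n^2)$. The ratio is thus $1+O(\theta)$ outside a set that is negligible under both laws.

Let $\tilde{\mathbb E}_l$ denote expectation when the bits after $l$ are drawn as if $\iota_l$ had been flipped. For polynomially bounded $\varphi$, we obtain

$$\tilde{\mathbb E}_l\varphi=\mathbb E\varphi+O(\theta)\mathbb E|\varphi|+O(n^{-\infty}).\tag{10}$$

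If $\varphi$ does not depend on $\iota_l$, we also obtain

$$\mathbb E[\iota_l\varphi]=m_l\{\mathbb E\varphi+O(\theta)\mathbb E|\varphi|+O(n^{-\infty})\}.\tag{11}$$

With the inner product $\langle x,x'\rangle=\sum\mu_kx_kx_k'$, define the adjoint operators

$$(\mathsf Mx)_k=x_k-\sum_{l<k}\mu_l\kappa_lx_l,\qquad(\mathsf M^*x)_l=x_l-\kappa_l\sum_{j>l}\mu_jx_j.$$

By Gronwall's inequality, they and their inverses are $O(1)$ in the maximum norm. Direct calculation gives $\mathsf M\kappa=\bar\epsilon$ and

$$(\mathsf M\mathsf M^*x)_k=(1+\mu_k\kappa_k)x_k-\sum_j\mu_j\bar\epsilon_{j\wedge k}x_j.\tag{12}$$

For a function $\varphi$ of the core bits with $|\varphi|\le2$, put

$$I_j=\mathbb E\partial_j\varphi,\qquad J_j=\mathbb E|\partial_j\varphi|,\qquad \bar J=\frac1n\sum_j\mu_jJ_j.$$

We claim the following analogue of Stein's Gaussian identity:

$$\mathbb E[\varphi(\iota_k-m_k)]=\mu_k\{(\mathsf M\mathsf M^*I)_k+O(\theta)(J_k+\bar J)+O(n^{-\infty})\}.\tag{13}$$

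To prove it, let $D_l=\mathbb E[\varphi\mid\iota_{<l},\iota_l=1]-\mathbb E[\varphi\mid\iota_{<l},\iota_l=0]$. Pointwise,

$$\varphi-\mathbb E[\varphi\mid\iota_{\le l}]=\sum_{j>l}\xi_jD_j.$$

Applying $\tilde{\mathbb E}_l[\,\cdot\mid\iota_{\le l}]$ gives, for either value of $\iota_l$,

$$D_l=\tilde{\mathbb E}_l\Big[\partial_l\varphi+\sum_{j>l}(\partial_lb_j)D_j\;\Big|\;\iota_{\le l}\Big].$$

By (10), $\mathbb E|D_l|\le2J_l+O(1/n)\sum_{j>l}\mu_j\mathbb E|D_j|+O(n^{-\infty})$. Gronwall's inequality yields $\mathbb E|D_l|=O(J_l+\bar J)+O(n^{-\infty})$.

Put $S_l=\sum_{j>l}\mu_j\Pi_{lj}\mathbb ED_j$. Using (10) again,

$$\mathbb ED_l=I_l-\kappa_lS_l+\mathrm{err}_l,\qquad \mathrm{err}_l=O(\theta)(J_l+\bar J)+O(n^{-\infty}).$$

Hence $S_{l-1}=\mu_l\mathbb ED_l+(1+\mu_l\kappa_l)S_l=S_l+\mu_l(I_l+\mathrm{err}_l)$. It follows that $\mathbb ED_l=(\mathsf M^*I)_l$ up to an error of the same form.

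The same is true of $\mathbb E[\varphi\xi_l]/\mu_l=\mathbb E[b_l(1-b_l)D_l]/\mu_l$. Substituting $\iota_k-m_k=\xi_k-\mu_k\operatorname{cl}(Z_k)$ and $Z_k=\sum_{l<k}\kappa_l\xi_l$ proves (13).

### B. The parameters and the nodes outside the core

Let $V=\sum\mu_j\kappa_j^2$. Then $\bar\epsilon_k\ge-V$, with equality outside the core. For $0<\beta\le1$, take

$$v=(\mathsf M\mathsf M^*)^{-1}(\bar\epsilon-\beta/n)=O(1/n),\qquad V_h=\langle v,\mathsf M\mathsf M^*v\rangle.$$

Since $\mathsf M^*v=\kappa+O(\beta/n)$, we have $|V_h-V|\le C_1\beta/n$, with $C_1$ independent of $\beta$. Set $\nu=(C_1+2)\beta/n$, and fix $\beta\le\gamma/2$ so small that

$$V+\frac{2\beta}n\le V_h+\nu\le V+\frac\gamma{2n}.\tag{14}$$

By (12), every core node satisfies

$$\sum_j\mu_j\bar\epsilon_{j\wedge k}v_j=v_k-\bar\epsilon_k+\beta/n+O(n^{-2}).\tag{15}$$

Outside a negligible event, $h=\sum_l(\mathsf M^*v)_l\xi_l$ and $|h|,|\zeta|\le\theta$. Consequently $\mathbb Eq=1+O(n^{-\infty})$ and $\mathbb E(q-1)^2=V_h+\nu+o(1/n)$.

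For $k$ outside the core, Taylor expansion and (14) give

$$\mathbb E\iota_k=\mathbb E\frac{R_k}{R_k+q}=m_k+m_kg_k^2\Big(V_h+\nu-V-\frac\gamma n\Big)+o(m_k/n)<m_k.$$

Given $q$ and the other bits, the odds of $\iota_k=1$ are $R_k/q$. So $y(S\cup\{k\})=R_kp(S)$ for $k\notin S$, and this node's demand fits the messages exactly.

### C. The core nodes

Fix a core node $k$. We must place its demands $R_kp(S)$, $k\notin S$, into messages $U\ni k$ with $U\setminus\{k\}\subseteq S$ and capacities $y(U)$. By the max-flow min-cut theorem, the unplaced amount is the maximum of

$$R_k\Pr[k\notin\mathcal S,\ \mathcal S\in\mathcal D]-\mathbb E\big[q\,\iota_k\mathbf 1\{\mathcal S\setminus\{k\}\in\mathcal D\}\big]\tag{16}$$

over families $\mathcal D\subseteq2^{[K]\setminus\{k\}}$ closed under taking subsets. We show that (16) is at most $m_kO(n^{-\infty})$.

Put $h_0=h-v_k\iota_k$. First consider any $\varphi\in[0,1]$ that depends only on the core bits other than $\iota_k$, and let $\tilde\varphi=\varphi\,(1+\operatorname{cl}(h_0+v_k))$. Write $\mathcal R$ for any term $O(\theta)(\bar J+\mathbb E\varphi/n)+O(n^{-\infty})$. Since $h_0+v_k=h+v_k(1-\iota_k)$, (11) and (13) give

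$$\mathbb E\tilde\varphi=(1+g_kv_k)\mathbb E\varphi+\langle\bar\epsilon-\beta/n,I\rangle+\mathcal R.$$

For $j\ne k$, the product rule gives

$$\mathbb E\partial_j\tilde\varphi=I_j+v_j\mathbb E\varphi+O(\theta)J_j+O(n^{-\infty}),\qquad \mathbb E|\partial_j\tilde\varphi|=O(J_j+\mathbb E\varphi/n).$$

Let $\Sigma=\sum_j\mu_j\bar\epsilon_{j\wedge k}I_j$. Apply (13) to $\tilde\varphi$ and to $\varphi$, and use (12) and (15):

$$\mathbb E[\iota_k\tilde\varphi]=\big(m_k+\mu_k(\bar\epsilon_k-\beta/n)\big)\mathbb E\varphi+m_k\langle\bar\epsilon-\beta/n,I\rangle-\mu_k\Sigma+m_k\mathcal R,$$

$$R_k\mathbb E[(1-\iota_k)\varphi]=\big(m_k+\mu_k(\bar\epsilon_k-\gamma/n)\big)\mathbb E\varphi+m_k^2\Sigma+m_k\mathcal R.$$

Since $\mu_k+m_k^2=m_k$, subtraction gives

$$\frac{\mathbb E[\iota_k\tilde\varphi]-R_k\mathbb E[(1-\iota_k)\varphi]}{m_k}=\frac{g_k(\gamma-\beta)}n\mathbb E\varphi-\sum_j\mu_jc_jI_j+\mathcal R,\tag{17}$$

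where $c_j=\bar\epsilon_{j\wedge k}-\bar\epsilon_j+\beta/n$. By hypothesis, $\beta/(2n)\le c_j=O(1/n)$.

Now let $\psi(\iota,x)$ be the probability that $\mathcal S\setminus\{k\}\in\mathcal D$, given the core bits $\iota$ and $h+\zeta=x$. It does not depend on $\iota_k$. It is nonincreasing in $\iota$ and nondecreasing in $x$. Define

$$\bar\psi(\iota,x)=\mathbb E_\zeta\psi(\iota,x+\zeta),\qquad\varphi=\bar\psi(\iota,h_0),\qquad\chi=\frac{\partial\bar\psi}{\partial x}(\iota,h_0)\ge0.$$

The derivative $\partial\bar\psi/\partial x$ is the density of $\zeta$ integrated against a measure of mass at most one. Moving $x$ by $O(1/n)$ therefore multiplies it by $1+O(\theta)$, up to a negligible term.

This has two consequences. First, for $j\ne k$,

$$I_j=-H_j+(v_j+O(\theta/n))\mathbb E\chi+O(n^{-\infty}),\qquad J_j\le H_j+O(\mathbb E\chi/n)+O(n^{-\infty}).$$

Here $H_j\ge0$ is the contribution of the first argument of $\bar\psi$, and we put $H_k=0$. Second, the Gaussian identity $\mathbb E_\zeta[\zeta\psi(\iota,x+\zeta)]=\nu\,\partial\bar\psi/\partial x$ and (11) show that the last expectation in (16) equals

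$$\mathbb E[\iota_k\tilde\varphi]+m_k\{(v_k+\nu+O(\theta/n))\mathbb E\chi+O(n^{-\infty})\}.$$

The first term in (16) is $R_k\mathbb E[(1-\iota_k)\varphi]$. By (15), $\sum_j\mu_jc_jv_j=v_k-\bar\epsilon_k+\beta/n-V_h+O(n^{-2})$. Hence, by (17), the negative of (16) divided by $m_k$ is

$$\frac{g_k(\gamma-\beta)}n\mathbb E\varphi+\sum_j\mu_jc_jH_j+\Big(\bar\epsilon_k-\frac\beta n+V_h+\nu\Big)\mathbb E\chi,$$

up to an error $O(\theta/n)(\mathbb E\varphi+\sum_j\mu_jH_j+\mathbb E\chi)+O(n^{-\infty})$. By (14), the coefficients of $\mathbb E\varphi$, $\mu_jH_j$ and $\mathbb E\chi$ are all at least a positive constant times $1/n$. They absorb the first error term, which proves the claim about (16).

The total length, including unicasts, is thus $1+O(n^{-\infty})$, and node $k$ maps at most a fraction $m_k(1+O(n^{-\infty}))$. To remove both errors, run the construction with $(1-n^{-2})m_k$, with $\gamma/2$ and with a larger $A$. Then scale all lengths by $L(1-n^{-2})$. All constraints now hold strictly, so rounding is possible for large $N$ and $T$. ∎

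## Appendix C: Achievability in Theorem 1

In this appendix and the next, constants depend only on $\delta$ and $\eta$.

Take $\lambda=\lambda^*-\eta/n$ and $L=L_0/(1+\lambda)$. Then $\Gamma(\lambda)\ge\eta/n$, and $\epsilon_1\le O(1/n)$ by (9). Put $\hat\epsilon=\epsilon+\eta/(2n)$, and solve

$$\kappa(t)=\hat\epsilon(t)+\int_0^t\kappa^2$$

forward. Stop at the first $t_k$ with $\kappa(t_k)\le0$, or at $t_K$, and call its index $K_c$. Between the $t_k$ we have $\kappa'=\kappa^2$, and at the $t_k$ the function jumps downward. So $\Omega(t)=\exp(-\int_0^t\kappa)$ has $|\Omega'|=\kappa\Omega$ nonincreasing, and hence $O(1/n)$.

Let $a>0$ precede both the stopping point and any blow-up. If $Y(0)=1$ and $Y$ vanishes from $a$ onward, the classical Riccati substitution gives

$$\frac\eta{2n}\le\int(Y'^2+2\hat\epsilon YY')=\int(Y'+\kappa Y)^2=\int\Omega^2\big((Y/\Omega)'\big)^2.$$

Minimizing the right side gives $\int_0^a\Omega^{-2}\le2n/\eta$. Hence $a=O(n)$ and $1/\Omega(a)=1+\int_0^a|\Omega'|\Omega^{-2}=O(1)$. It follows that $\kappa=O(1/n)$, that no blow-up occurs, and that $t_{K_c}=O(n)$.

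Set $\kappa_k=\kappa(t_{k-1})$ for $k\le K_c$. Then $\bar\epsilon_k=\hat\epsilon_k+O(n^{-2})$ in the core. Outside the core, the stopping rule gives $\bar\epsilon_k\ge\hat\epsilon_k-O(n^{-2})$. By (1) and (2),

$$\frac{w_k}L=(1-\lambda^2)\frac{m_k}{g_k}+(1+\lambda)\Big(m_k\epsilon_k-\frac{\sigma_k}{g_k}\Big)\le\frac{m_k-(1+\lambda)\sigma_k}{g_k}+m_k\Big(\bar\epsilon_k-\frac\eta{3n}\Big).\tag{18}$$

Choose the batch sizes $l_k=(1-\theta)\sigma_k+\theta m_k/r$, with $\theta=n^{-1/3}$. They sum to one. Since $\sigma_k\le m_k(1+O(1/n))$ and $r\ge n$, we have $l_k<m_k$.

Also, $0\le m_k-P_k\le l_k$. Replacing the $m_k$ by the $P_k$ therefore changes each $\bar\epsilon_k$ by only $O(n^{-2})$. Lemma 2, applied to the $P_k$ with $\gamma=\eta/4$, provides

$$R_k\ge\frac{m_k-l_k}{g_k}+m_k\Big(\bar\epsilon_k-\frac\eta{4n}\Big)-O\Big(\frac{l_k}n+\frac{m_k}{n^2}\Big).$$

This exceeds (18) by at least

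$$\sigma_k\big(\theta-O(1/n)\big)+m_k\Big(\frac{\eta}{12n}-O(\theta/n)\Big)>0.$$

Thus batch $j$ costs at most $l_jL$, and $L^*\le L$. ∎

## Appendix D: Lower Bound in Theorem 1

Take $\lambda=\lambda^*+\eta/n$ and $L=L_0/(1+\lambda)$. Suppose that some scheme has load at most $L$. We derive a contradiction for large $n$.

Divide all entropies by $LQNT$, and choose $\ell_k\ge H(X_k)$ with $\sum_k\ell_k=1$. In this appendix, $R_k=w_k/L$ and

$$e_k\triangleq g_kR_k-m_k=(1+\lambda)\mu_k\epsilon_k^0-\lambda^2m_k.\tag{19}$$

### A. A test function and an order of the nodes

We have $G\le\epsilon_1-\eta/n\le C_0/n$ for a constant $C_0$. Let $Y^*$ minimize (4). For a small constant $\alpha>0$, set

$$Y(t)=\frac{(Y^*(t)-\alpha)^+}{1-\alpha}\Big(1-\frac{\alpha^2t}n\Big)^+.$$

This function is convex and nonincreasing, with $Y\le Y^*$ and $|Y'|=O(1/n)$. Moreover, $\|Y'\|_2\le\|Y^{*\prime}\|_2/(1-\alpha)+\alpha/\sqrt n$. By (8), we can fix $\alpha$ so that

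$$\int(Y'^2+2\epsilon YY')\le-\frac\eta{2n}.\tag{20}$$

Let $a=O(n)$ be the end of the support of $Y$, and let $a'=a+\alpha n/(2C_0)$. Then $Y^*(a')\ge\alpha/2$. Hence $a'<t_K$, and (8) gives $\epsilon\ge\epsilon_1-4G/\alpha^2\ge-O(1/n)$ on $[0,a']$.

Now relabel the nodes in decreasing order of $\tilde\epsilon_k=\epsilon_k^0+\ell_k/\mu_k$. Define $t_k$ and $\tilde\epsilon(t)$ in this order, keeping the functions $\epsilon(t)$ and $Y(t)$ unchanged. Then

$$\int_0^t\tilde\epsilon\ge\int_0^t\epsilon\qquad\text{for all }t.\tag{21}$$

Indeed, this holds while $\epsilon(t)>\tau$, because $\tilde\epsilon_k\ge\epsilon_k^0$. Afterwards the right side is linear, the left side is concave, and they agree at $t_K$.

Let $K'$ be the last index with $t_{K'}\le a'$, and let $K''$ be the first index with $t_{K''}\ge a$. By (21), $\sum_{k\le K'}\mu_k\epsilon^0_k\ge-O(1)$. Since also $\epsilon_k^0\le O(1/n)$, (19) gives

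$$\sum_{k\le K'}|e_k|=O(1),\qquad\sum_{k\le K'}|e_k-\mu_k\epsilon_k^0|=O(1/n).\tag{22}$$

Define $x_k=n\big(Y(t_{k-1})^2-Y(t_k)^2\big)/\mu_k=O(1)$. The function $-(Y^2)'$ is nonnegative and nonincreasing. Therefore (20)–(22) imply

$$\sum_{k\le K''}x_k(e_k+\ell_k)\ge n\int Y'^2+\frac\eta2-o(1).\tag{23}$$

The rest of the proof shows that no scheme satisfies (23).

### B. The communication cost of a file

Probabilities now refer to a uniformly chosen file, and $\iota_k$ is the indicator of $\mathcal M_k$. For a file set $\mathcal F$, let $\mathcal V_k(\mathcal F)$ consist of all IVs except those that come from $\mathcal F$ and belong to functions of nodes $k,\dots,K$. Put

$$F_k(\mathcal F)=H(X\mid\mathcal V_k(\mathcal F)),\qquad f_k(\mathcal F)=H(X_k\mid\mathcal V_k(\mathcal F)).$$

Since the IVs are independent, $F_k$ is monotone and submodular, with $F_k(\emptyset)=0$. Also, $1\ge F_k\ge F_{k+1}$ and $F_{K+1}=0$.

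The IVs $\mathcal V_k(\mathcal F\setminus\mathcal M_k)$ determine $X_k$. Together with $X$, they determine everything that node $k$ needs. The chain rule therefore gives

$$F_k(\mathcal F)\ge f_k(\mathcal F)+R_k\Pr(\mathcal F\setminus\mathcal M_k)+F_{k+1}(\mathcal F\setminus\mathcal M_k).\tag{24}$$

By [14], there is a function $q_k\ge0$ on the files such that

$$\mathbb E[q_k\mathbf 1_{\mathcal F}]\le F_k(\mathcal F)\ \text{ for all }\mathcal F,\quad\text{with equality for every }\mathcal F=\{q_k\le s\}.\tag{25}$$

To see this, maximize $\mathbb E\log(1+q_k)$ subject to the inequalities. Tight sets are closed under unions and intersections, and every file lies in a smallest tight set. That set contains no file with a larger value of $q_k$, since otherwise moving mass would improve the objective. So sublevel sets are unions of tight sets.

Let $u\ge0$ be nonincreasing. Then $u(q_k)$ is a nonnegative combination of indicators of sublevel sets of $q_k$. Hence (24), (25) and $F_k\ge F_{k+1}$ give, for every $s\ge0$,

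$$\mathbb E[u(q_k)(q_k-q_{k+1})]\ge0,\tag{26}$$

$$\mathbb E\big[u(q_k)\big(q_k-(R_k+q_{k+1})(1-\iota_k)\big)\big]\ge u(s)\,f_k(\{q_k\le s\}).\tag{27}$$

### C. An inequality for one node

For $q\ge0$, write $z=q-1$ and define

$$\Theta(q)=\frac{z^2}{1+2z^+},\qquad\Psi(q)=\Theta(q)-z,\qquad W_k=\mathbb E\Psi(q_k),\qquad \Delta_k=W_{k+1}-W_k.$$

Then $\Psi''=2/(1+2z^+)^3$ and $-\Psi'\ge\frac12$. Since $\mathbb Eq_k\le1$, we have $W_k\ge\mathbb E\Theta(q_k)\ge0$. By Cauchy–Schwarz, $\mathbb E|q_k-1|\le\sqrt{3W_k}$.

Fix $k$ and drop its subscript where convenient. Put $d=q_{k+1}-q_k$ and $B=\Psi(q+d)-\Psi(q)-\Psi'(q)d\ge0$. Then

$$\Delta_k=\mathbb EB+\mathbb E[\Psi'(q)d],$$

and the last term is nonnegative by (26). So $W_k$ is nondecreasing, with $W_{K+1}=2$.

We claim that for $0<\rho\le\frac14$,

$$a_ke_k+(1-\rho)f_k(\{q_k\le1+\rho\})\le\big(1+C\rho+C_\rho\sqrt{W_k}\big)\sqrt{\mu_k\Delta_k}-\mu_kW_k+C_\rho\Delta_k,\tag{28}$$

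where $0\le a_k\le3$ and $|a_k-1|\le C\sqrt{W_k}$. Only $C_\rho$ depends on $\rho$.

Take $u(q)=(1-gz+g^2\Theta(q))^+$. It is nonincreasing, 3-Lipschitz and at most 3. It vanishes for $z\ge2/\delta$, and $u(1+\rho)\ge1-\rho$. The number $a_k=\mathbb E[u(q)(1-\iota)]/g$ has the stated properties.

Multiply (27) by $g$, and use the identity

$$g\big(q-(R+q+d)(1-\iota)\big)=(1+gz)\iota-m-e(1-\iota)+gd(\iota-m)-g^2d.$$

The terms are bounded as follows.

- Where $u>0$, the product $u\cdot(1+gz)$ equals $1-g^3|z|^3$ for $z\le0$, and $1-g^2(2-g)z^3/(1+2z)$ for $z\ge0$. So it is everywhere at most $1-c\min\{|z|^3,1\}$, with $c=\delta^3/3$.
- Since $\mathbb Ez\le0$, we have $\mathbb Eu\ge1+g^2W_k$.
- For a large constant $C$, the function $-C\Psi'-u$ is nonnegative and nonincreasing. So (26) gives $-\mathbb E[ud]\le C\Delta_k$.

After division by $g$, the left side of (28) is thus at most $-\mu_kW_k+C\Delta_k+\mathbb E\Xi$, where

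$$\Xi=ud(\iota-m)-c\,\iota\min\{|z|^3,1\}.$$

Where $u=0$, we have $\Xi\le0$. Where $u>0$, $B$ is at least a positive constant times $\min\{d^2,|d|\}$, and there are four cases.

1. If $|d|>\rho$, then $\Xi\le C_\rho B$.
2. If $|d|\le\rho$ and $|z|\le\rho$, then $B\ge d^2/(1+4\rho)^3$. So $\Xi\le(1+C\rho)\sqrt B\,|\iota-m|$.
3. If $|d|\le\rho<|z|$ and $\iota=1$, then $\Xi\le C\sqrt B-c\rho^3\le C_\rho B$.
4. If $|d|\le\rho<|z|$ and $\iota=0$, then $\Xi\le Cm\sqrt B$. This case has probability at most $C_\rho W_k$.

Now $\mathbb E(\iota-m)^2=\mu_k$, $m^2\le\mu_k/\delta$ and $\mathbb EB\le\Delta_k$. The Cauchy–Schwarz inequality proves (28).

### D. Summation over the nodes

Put $y_k=\sqrt n\,Y(t_k)$. Since $W_k\ge\sum_{j<k}\Delta_j$, we have $\sum_kx_k\mu_kW_k\ge\sum_ky_k^2\Delta_k$. For any $\omega>0$,

$$\omega x_k\sqrt{\mu_k\Delta_k}\le\omega^2\frac{(y_{k-1}-y_k)^2}{\mu_k}+y_{k-1}^2\Delta_k.$$

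Therefore

$$\sum_kx_k\big(\omega\sqrt{\mu_k\Delta_k}-\mu_kW_k\big)\le\omega^2n\int Y'^2+\sum_kx_k\Delta_k.\tag{29}$$

*The file costs concentrate.* Inequality (29) holds equally for $Y^\circ=(1-t/t_{K'})^+$ and its weights $x_k^\circ=O(1)$. Sum (28) with these weights and $\rho=\frac14$. Use (22), and spend only half of $\mu_kW_k$ in (29). This gives $\sum_kx_k^\circ\mu_kW_k=O(1)$.

Since $a'-a$ and $a'$ both have order $n$, the sum $\sum_{k>K''}x_k^\circ\mu_k=nY^\circ(t_{K''})^2$ also has order $n$. As $W_k$ is nondecreasing,

$$W_k=O(1/n)\qquad\text{for }k\le K''+1.\tag{30}$$

*The senders' shares are counted in full.* Fix $\rho$. Put $\mathcal F_k=\{q_k\le1+\rho\}$ and $\mathcal F^*=\bigcap_{k\le K''}\mathcal F_k$, and let $\pi=1-\Pr(\mathcal F^*)$. Submodularity and (25) give, for any $\mathcal F$,

$$F_k(\mathcal F)-F_k(\mathcal F\cap\mathcal F_k)\ge F_k(\mathcal F\cup\mathcal F_k)-F_k(\mathcal F_k)\ge(1+\rho)\Pr(\mathcal F\setminus\mathcal F_k).$$

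Iterating with $F_k\ge F_{k+1}$ gives $F_{K''}(\mathcal F^*)\le1-(1+\rho)\pi$. On the other hand, (25) and (30) give $F_{K''}(\mathcal F^*)\ge1-\pi-o(1)$. Hence $\pi=o(1)$ and $F_{K''}(\mathcal F^*)=1-o(1)$.

Let $\ell_k'=H(X_k\mid\mathcal V_{K''}(\mathcal F^*))\le\ell_k$. Subadditivity of entropy gives $\sum_k(\ell_k-\ell_k')=o(1)$. Since conditioning reduces entropy, $f_k(\mathcal F_k)\ge\ell_k'$ for $k\le K''$.

*Conclusion.* Sum (28) with the weights $x_k$. By (22) and (30), replacing $a_k$ by 1 costs $o(1)$, and $\sum_kx_k\Delta_k=o(1)$. Then (29) gives

$$\sum_{k\le K''}x_k(e_k+\ell_k)\le(1+C\rho)^2\,n\int Y'^2+O(\rho)+o(1).$$

Since $n\int Y'^2=O(1)$, this contradicts (23) when $\rho$ is small and $n$ is large. Hence $L^*\ge L$, which completes the proof of Theorem 1. ∎

## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Commun. ACM*, vol. 51, no. 1, 2008.

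[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[3] M. Kiamari, C. Wang, and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[4] N. Woolsey, R.-R. Chen, and M. Ji, "Coded distributed computing with heterogeneous function assignments," arXiv:1902.10738.

[5] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715.

[6] F. Xu, S. Shao, and M. Tao, "New results on the computation-communication tradeoff for heterogeneous coded distributed computing," *IEEE Trans. Commun.*, 2021.

[7] H. Song et al., "Joint design of shuffling and function assignment in heterogeneous coded distributed computing," *IEEE Trans. Signal Process.*, 2022.

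[8] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[9] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187.

[10] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded-caching with distinct cache sizes," *IEEE Trans. Commun.*, 2020.

[11] E. Parrinello, A. Bazco-Nogueras, and P. Elia, "Fundamental limits of topology-aware shared-cache networks," *IEEE Trans. Inf. Theory*, 2024.

[12] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[13] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[14] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.

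[15] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, no. 1, 1975.
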